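# A Sharp Step-Size Threshold for the Fluctuations of Iterative Sequences for Fixed Point and Variational Inclusion Problems

Claude

*Autonomous unpublished manuscript*

An anchored iteration of Yu and Ma converges strongly to a common solution of a fixed point problem and two monotone inclusions in a Hilbert space. We ask when its number of $\varepsilon$-fluctuations has a bound independent of the operators. The iteration has three step sizes $r_n$, $s_n$ and $1-\delta_n$. Assume that the anchor weights $\alpha_n$ decrease to zero, that $1/\alpha_n$ has bounded increments, that the other parameters have bounded variation in compact admissible ranges, and that $r_n/(1-\delta_n)$ and $s_n/(1-\delta_n)$ are monotone. We prove that such a bound exists for every $\varepsilon$ if and only if both ratios converge at the rate $O(\sqrt{\alpha_n})$. The counterexamples are linear. For power-law anchor weights and power-law bounds on the step-size increments, we also determine the worst-case order of growth of the number of fluctuations of a fixed small size.

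## 1. Introduction and Preliminaries

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $S:C\to C$, with fixed point set $F(S)$, is a *$\kappa$-strict pseudocontraction*, where $0\le\kappa<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(x-Sx)-(y-Sy)\|^2,\qquad x,y\in C.$$
A mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$
The resolvent of a maximal monotone operator $M$ is $J^M_r=(I+rM)^{-1}$.

Fix $\alpha,\beta>0$ and $\kappa\in[0,1)$. A *problem* consists of $H,C,S,A$ as above, a $\beta$-inverse strongly monotone $B:C\to H$, maximal monotone operators $M,W$ with domains in $C$, and points $u,x_1\in C$, such that
$$\mathcal F=F(S)\cap(A+M)^{-1}(0)\cap(B+W)^{-1}(0)\neq\emptyset .$$
Put $q=P_{\mathcal F}u$ and $R=\max\{\|u-q\|,\|x_1-q\|\}$. We exclude the trivial case $R=0$.

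In 2011, extending a theorem of Iiduka and Takahashi [4], Yu and Ma [8] obtained the following result.

**Theorem YM.** *Let $\alpha_n,\beta_n,\gamma_n\ge0$ have sum one, and let*
$$\begin{aligned}y_n&=J^W_{s_n}(x_n-s_nBx_n),\\ x_{n+1}&=\alpha_nu+\beta_nx_n+\gamma_n\big(\delta_nI+(1-\delta_n)S\big)J^M_{r_n}(y_n-r_nAy_n).\end{aligned}\tag{1.1}$$
*Suppose that $r_n,s_n,\delta_n$ stay in compact subsets of $(0,2\alpha)$, $(0,2\beta)$, $[\kappa,1)$, respectively, and that their successive differences tend to zero. If $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$, then $x_n\to q$ strongly.*

How much can this conclusion be strengthened? Anchored iterations have no uniform rate of convergence even for linear operators, and the next best information is a bound on fluctuations; see [1, 7]. A sequence has *$m$ fluctuations of size $\varepsilon$* if there are indices
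$$k_1<l_1\le k_2<l_2\le\dots\le k_m<l_m\quad\text{with}\quad\|x_{l_i}-x_{k_i}\|\ge\varepsilon .$$
The model result is a consequence of the square function inequality of Jones, Ostrovskii and Rosenblatt [5].

**Theorem JOR.** *Let $T:H\to H$ be linear and nonexpansive, $x_1=u$ and $x_{n+1}=\frac1{n+1}u+\frac n{n+1}Tx_n$. Then $\{x_n\}$ has at most $625\|u\|^2/\varepsilon^2$ fluctuations of size $\varepsilon$.*

Avigad and Rute [1] obtained versions for linear operators on uniformly convex spaces. For Halpern's iteration [3] of one nonlinear mapping, Kohlenbach [6] obtained uniform rates of metastability, which is a weaker kind of information. Dumitru and Leuştean [2] recently did the same for a generalized Halpern iteration. The quotient $\alpha_n/r_n^2$ appears in [9], in conditions for convergence with vanishing resolvent parameters. None of these results decides whether (1.1), whose mapping changes at every step, has a uniform fluctuation bound.

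In this work we show that in general it does not, even for linear operators and monotone step sizes, and we locate the threshold. What matters is the drift of the three step sizes *relative to one another*.

Put
$$\lambda_n=\frac1{\alpha_n},\qquad\theta_n=\frac{\gamma_n}{1-\alpha_n},\qquad\rho_n=\frac{r_n}{1-\delta_n},\qquad\sigma_n=\frac{s_n}{1-\delta_n},$$
$$h_n=(s_n,r_n,1-\delta_n),\qquad d_n=|h_{n+1}-h_n|.$$
From now on $\alpha_n+\beta_n+\gamma_n=1$, and the following conditions are in force.

- **(C1)** $r_n,s_n,\delta_n,\theta_n$ stay in compact subintervals of $(0,2\alpha)$, $(0,2\beta)$, $[\kappa,1)$, $(0,1)$, respectively.
- **(C2)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $0\le\lambda_{n+1}-\lambda_n\le\mu$ for some $\mu>0$.
- **(C3)** $\sum|\theta_{n+1}-\theta_n|<\infty$.

For fixed control sequences and $N\le\infty$, let $\mathcal N(\varepsilon,N)$ be the supremum, over all problems, of the number of fluctuations of size $\varepsilon R$ of $\{x_n\}_{n\le N}$. The letter $K$ denotes constants that may depend on $\alpha,\beta,\kappa$ and the control sequences, but never on the problem. Constants $K_\varepsilon$ may also depend on $\varepsilon$.

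We need three lemmas. For $h=(s,r,1-\delta)$ and $x\in C$, put $y=J^W_s(x-sBx)$, $z=J^M_r(y-rAy)$, and
$$g_hx=\Big(\frac{x-y}s,\ \frac{y-z}r,\ z-Sz\Big)\in H^3,\qquad T_{\theta,h}x=x-\theta\,h\cdot g_hx .$$
Here $h\cdot g$ is the combination of the components of $g$ with coefficients $h$. Thus
$$T_{\theta,h}x=(1-\theta)x+\theta(\delta z+(1-\delta)Sz)\in C,$$
and $g_hq=0$. With $g_n=g_{h_n}$ and $T_n=T_{\theta_n,h_n}$, the iteration (1.1) becomes
$$x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n .$$

The first lemma is a three-stage analogue of the classical comparison of resolvents with different parameters; compare [8, Lemma 1.6].

**Lemma 1.1.** *There is $\nu>0$, independent of the problem, with the following property. Let $\theta,h,h'$ lie in the ranges of* (C1), *let $x,x'\in C$, and put $\bar x=x'-x$ and $\bar g=g_{h'}x'-g_hx$. Then*
$$\|\bar x-\theta\,h'\cdot\bar g\|^2+\nu\|\bar g\|^2\le\|\bar x\|^2+K|h'-h|^2\|g_hx\|^2.\tag{1.2}$$

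*Proof.* A bar denotes the primed quantity minus the unprimed one. Write $\bar g=(\bar g^1,\bar g^2,\bar g^3)$ and $\bar b=Bx'-Bx$. Since $(x-y)/s-Bx\in Wy$, monotonicity gives
$$\langle\bar g^1,\bar y\rangle\ge\langle\bar b,\bar y\rangle\ge\beta\|\bar b\|^2-\langle\bar b,\bar x-\bar y\rangle\ge-\frac{\|\bar x-\bar y\|^2}{4\beta}.$$
The same argument for $A,M$, and the strict pseudocontractivity of $S$, give
$$\langle\bar g^2,\bar z\rangle\ge-\frac{\|\bar y-\bar z\|^2}{4\alpha},\qquad\langle\bar g^3,\bar z\rangle\ge\frac{1-\delta'}2\|\bar g^3\|^2 .$$
Put $p_1=s'\bar g^1$, $p_2=r'\bar g^2$, $p_3=(1-\delta')\bar g^3$, $p=p_1+p_2+p_3$ and $E=|h'-h|\|g_hx\|$. Then $\|\bar x-\bar y-p_1\|\le E$ and $\|\bar y-\bar z-p_2\|\le E$. Multiplying the three inequalities by $2s'$, $2r'$, $2(1-\delta')$ and adding, we obtain
$$2\langle p,\bar x\rangle\ge\|p\|^2+\Big(1-\frac{s'}{2\beta}\Big)\|p_1\|^2+\Big(1-\frac{r'}{2\alpha}\Big)\|p_2\|^2-KE(\|\bar g\|+E).$$
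Now $\theta(1-\theta)$ is bounded away from zero, and $\|\bar g\|^2\le K(\|p\|^2+\|p_1\|^2+\|p_2\|^2)$. Hence, for some $\nu>0$,
$$\|\bar x-\theta p\|^2\le\|\bar x\|^2-2\nu\|\bar g\|^2+KE(\|\bar g\|+E).$$
Young's inequality yields (1.2). ∎

The choice $h'=h$ shows that $T_{\theta,h}$ is nonexpansive. The choice $x'=x$ gives $\|\bar g\|\le K|h'-h|\|g_hx\|$, and therefore
$$\|T_{\theta',h'}x-T_{\theta,h}x\|\le K|h'-h|\|g_hx\|+K|\theta'-\theta|\|x-T_{\theta,h}x\|.\tag{1.3}$$

For upper bounds we translate and rescale so that $u=0$ and $R=1$, and call the problem *normalized*. The set $C_1=\{x\in C:\|x-q\|\le1\}$ is then convex, contains $0$ and $x_1$, has diameter at most $2$, and is invariant under every $T_{\theta,h}$. For $x\in C_1$, (1.2) gives
$$\nu\|g_hx\|^2\le\|x-q\|^2-\|T_{\theta,h}x-q\|^2\le2\|x-T_{\theta,h}x\|.\tag{1.4}$$
Consequently, every orbit $\tilde x_{n+1}=(1-\alpha_n)T_n\tilde x_n$ in $C_1$ satisfies
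$$\|\tilde x_{n+1}-q\|^2\le\alpha_n+(1-\alpha_n)\big(\|\tilde x_n-q\|^2-\nu\|g_n\tilde x_n\|^2\big),\tag{1.5}$$
and, after summation,
$$\sum_{n=k}^{l-1}\|g_n\tilde x_n\|^2\le K\Big(1+\sum_{n=k}^{l-1}\alpha_n\Big).\tag{1.6}$$

As is usual for variational inequalities in ergodic theory [1, 5], we divide time dyadically. For $j\ge0$, let $n_j=\min\{n:\lambda_n\ge2^j\}$, and call the integer interval $E_j=[n_j,n_{j+1}]$ an *epoch*. By (C2), we have $2^j\le\lambda_n\le K2^j$ on $E_j$. Since $\log(\lambda_{n+1}/\lambda_n)\le\mu\alpha_n$, we also have
$$\prod_{n=k}^{l-1}(1-\alpha_n)\le(\lambda_k/\lambda_l)^{1/\mu}.\tag{1.7}$$

**Lemma 1.2.** *Let $\varepsilon>0$, $j\ge0$ and $l=n_{j+1}$. There is $k\le n_j$ with $\lambda_l\le K_\varepsilon\lambda_k$ such that, for every normalized problem, the number of fluctuations of size $\varepsilon$ within $E_j$ is at most*
$$K_\varepsilon\Big(1+\lambda_l\min\Big\{\Big(\sum d_n\Big)^2,\ \Big(\sum d_n^2\Big)^{1/2}\Big(1+\sum\alpha_n\Big)^{1/2}\Big\}\Big),\tag{1.8}$$
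*where the sums run over $k\le n<l$.*

*Proof.* Choose $m=m(\varepsilon)$ so that $2(\lambda_{n_{i-m}}/\lambda_{n_i})^{1/\mu}\le\varepsilon/4$ for all $i\ge m$. If $j\ge m$, put $k=n_{j-m}$ and start an orbit $\tilde x_n$ at time $k$ from the fixed point of the contraction $(1-\alpha_k)T_k$ in $C_1$. If $j<m$, put $k=1$ and $\tilde x_n=x_n$. In both cases $\lambda_l\le K_\varepsilon\lambda_k$, and $\|x_n-\tilde x_n\|\le\varepsilon/4$ on $E_j$ by (1.7).

Put $v_n=\|\tilde x_{n+1}-\tilde x_n\|$ and $w_n=v_n+2\alpha_n$. The number to be estimated is at most $(2/\varepsilon)\sum v_n$. We have $w_k\le K\alpha_k$ and $\|\tilde x_n-T_n\tilde x_n\|\le w_n$. Moreover,
$$v_{n+1}\le(1-\alpha_{n+1})v_n+2(\alpha_n-\alpha_{n+1})+\|T_{n+1}\tilde x_n-T_n\tilde x_n\|,$$
so (1.3) gives
$$w_{n+1}+\alpha_{n+1}v_n\le(1+K|\theta_{n+1}-\theta_n|)w_n+Kd_n\|g_n\tilde x_n\|.$$
Let $\Sigma=\sum d_n\|g_n\tilde x_n\|$. By (C3), iteration and summation of this inequality yield
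$$\max_{k\le n\le l}w_n+\alpha_l\sum v_n\le K(\alpha_k+\Sigma).$$
The number of fluctuations is therefore at most $K_\varepsilon(1+\lambda_l\Sigma)$.

By (1.4), $\Sigma\le K(\alpha_k+\Sigma)^{1/2}\sum d_n$, whence $\Sigma\le\alpha_k+K(\sum d_n)^2$. This proves the first bound in (1.8). The second follows from the Cauchy–Schwarz inequality and (1.6). ∎

The last lemma contains the construction behind all our lower bounds. The mapping $S$ transports the anchor along a line, and $A$ rotates whatever has crossed the origin. The phase at each site then records a moving average of $\rho_n$, magnified by a factor of order $1/\sqrt{\alpha_n}$.

**Lemma 1.3.** *For every $D\ge1$ there are $\varepsilon_0,c_0>0$ and, for each sufficiently large integer $L$, a finite-dimensional linear problem $P_L$ with the following property. Suppose that $3L<k<l$ and*

1. *$L\le\lambda_n\le DL$ for $k-3L\le n\le l+L$;*
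2. *$\rho_n$ is monotone on $[k-L,l+L]$, and $|\rho_{l+L}-\rho_{k-L}|\le D|\rho_l-\rho_k|$.*

*Then the iterates $x_k,\dots,x_{l+L}$ of $P_L$ have at least*
$$c_0\sqrt L\,|\rho_l-\rho_k|-1$$
*fluctuations of size $\varepsilon_0R$. The same statement holds with $\sigma_n$ in place of $\rho_n$.*

*Proof.* We treat $\rho_n$. For $\sigma_n$, exchange $(A,\alpha,r_n)$ with $(B,\beta,s_n)$.

*Step 1. Define the problem.* Let $C=H=\mathbb C^{\{-3L,\dots,L\}}$, regarded as a real Hilbert space, and extend vectors by zero to sites $j<-3L$. For $\eta\in(0,1]$, to be chosen independently of $L$, put
$$\omega=\frac\eta{\sqrt L},\qquad\zeta=\frac{\mathrm i\omega}{1+\mathrm i\alpha\omega}.$$
Define
$$(Sx)(j)=x(j-1),\qquad(Ax)(j)=\zeta\,\mathbf 1_{\{j\ge1\}}x(j),\qquad B=M=W=0,$$
and let $x_1=u$ be the indicator of $\{-3L,\dots,0\}$.

The mapping $S$ is nonexpansive, hence $\kappa$-strictly pseudocontractive. Since $\operatorname{Re}\zeta=\alpha|\zeta|^2$, the mapping $A$ is $\alpha$-inverse strongly monotone. We have $\mathcal F=\{0\}$ and $R\le2\sqrt L$. Also,
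$$|1-r_n\zeta|\le1,\qquad|1-r_n\zeta-e^{-\mathrm i\omega r_n}|\le K\omega^2.\tag{1.9}$$
In this proof $K$ is independent of $\eta$ and $L$.

Put $c_n=\theta_n(1-\delta_n)$, $c_*=\inf_{n\ge1}c_n>0$, $m=c_*L$ and $\tau_n=\sum_{1\le i<n}c_i$. Let $f$ be the step function equal to $\rho_n$ on $[\tau_n,\tau_{n+1})$. For $k\le n\le l+L$ and $0\le y\le m$, define
$$\phi_n(y)=\omega\int_0^yf(\tau_n-t)\,dt .$$
Note that $\tau_n-m\ge\tau_{n-L}$.

*Step 2. Show that, for large $L$, $k\le n\le l+L$ and integers $1\le j\le m$, there is a real number $Q_n(j)\ge1/(128D)$ with*
$$\big|x_n(j)-Q_n(j)e^{-\mathrm i\phi_n(j)}\big|\le K(\eta+L^{-1/2}).\tag{1.10}$$

We use a discrete Feynman–Kac representation. With $\alpha_0:=1$, linearity gives
$$x_n=\sum_{t=0}^{n-1}p_tT_{n-1}\cdots T_{n-t}u,\qquad p_t=\alpha_{n-t-1}\prod_{i=1}^t(1-\alpha_{n-i}),\qquad\sum_tp_t=1 .$$
For $1\le t<n$, let $(\xi_t,\chi_t)$ be independent pairs taking the values $(0,0)$, $(1,0)$, $(1,1)$ with probabilities $1-\theta_{n-t}$, $\theta_{n-t}\delta_{n-t}$, $c_{n-t}$. For every $x\in H$ and every site $i$,
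$$(T_{n-t}x)(i)=\mathbb E\Big[\big(1-r_{n-t}\zeta\mathbf 1_{\{i-\chi_t\ge1\}}\big)^{\xi_t}x(i-\chi_t)\Big].$$
Let $X_t=j-\sum_{i\le t}\chi_i$, and let $t_*$ be the last $t\in[0,n-1]$ with $X_t\ge1$. The walk is nonincreasing, and $u(X_t)\ne0$ forces $t>t_*$. Therefore
$$x_n(j)=\mathbb E[ZU],\qquad Z=\prod_{t=1}^{t_*}(1-r_{n-t}\zeta)^{\xi_t},\qquad U=\sum_tp_tu(X_t)\in[0,1].$$

Put
$$Y=\max_{t\le2L}\Big(\Big|\sum_{i\le t}(\chi_i-c_{n-i})\Big|+\Big|\sum_{i\le t}(r_{n-i}\xi_i-c_{n-i}\rho_{n-i})\Big|\Big).$$
Each sum has independent, bounded, centered terms, so Doob's maximal inequality gives $\mathbb EY\le K\sqrt L$. Let $\Omega=\{X_{2L}\le0\}$. Outside $\Omega$ we have $\sum_{i\le2L}\chi_i<m$, whereas $\sum_{i\le2L}c_{n-i}\ge2m$. Thus $Y\ge m$ there, and $\mathbb P(\Omega^c)\le KL^{-1/2}$.

On $\Omega$ we have $t_*<2L$ and $\sum_{i\le t_*}\chi_i=j-1$. Hence $|\tau_n-\tau_{n-t_*}-j|\le Y+1$. Since $\sum_{i\le t_*}c_{n-i}\rho_{n-i}=\int_{\tau_{n-t_*}}^{\tau_n}f$ and $f$ is bounded,
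$$\Big|\omega\sum_{i\le t_*}r_{n-i}\xi_i-\phi_n(j)\Big|\le K\omega(Y+1)\quad\text{on }\Omega .$$
Together with (1.9), this yields
$$\mathbb E\big|Z-e^{-\mathrm i\phi_n(j)}\big|\le KL\omega^2+K\omega\,\mathbb E(Y+1)+2\mathbb P(\Omega^c)\le K(\eta+L^{-1/2}).$$
So (1.10) holds with $Q_n(j)=\mathbb EU$.

For $2L\le t<3L$, hypothesis 1 gives $p_t\ge(DL)^{-1}(1-1/L)^{3L}\ge1/(64DL)$, and $u(X_t)=1$ on $\Omega$. As $\mathbb P(\Omega)\ge1/2$ for large $L$, we get $\mathbb EU\ge1/(128D)$.

*Step 3. Count the fluctuations.* For $k\le n<n'\le l+L$, monotonicity gives
$$\psi_y(n,n'):=|\phi_{n'}(y)-\phi_n(y)|=\omega\int_0^y|f(\tau_{n'}-t)-f(\tau_n-t)|\,dt .$$
This quantity is nondecreasing in $y$ and additive over subdivisions of $[n,n']$. For large $L$ we have $\psi_m(n,n+1)\le K\omega\le1$. Put
$$\Lambda=\omega m|\rho_l-\rho_k|=\eta c_*\sqrt L\,|\rho_l-\rho_k| .$$
Hypothesis 2 and the inequality $\tau_{l+L}-m\ge\tau_l$ imply
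$$\psi_m(k,l+L)\le D\Lambda,\qquad\psi_{m/2}(k,l+L)\ge\Lambda/2 .$$

Subdivide $[k,l+L]$, ending each interval as soon as its value of $\psi_m$ reaches $1$; the last interval may fall short. This gives at most $D\Lambda+1$ intervals, each with $\psi_m\le2$. Call an interval *good* if $\psi_{m/2}\ge1/(4D)$ on it. The other intervals contribute at most $(\Lambda+1)/4$ to $\psi_{m/2}(k,l+L)$, so at least $(\Lambda-1)/8$ intervals are good.

Let $\varepsilon_1=(128D)^{-1}\sin(1/(8D))$. Choose $\eta$ so small, and then $L$ so large, that the right side of (1.10) is at most $\varepsilon_1/2$. If $[n,n']$ is good and $m/2\le j\le m$, then $\psi_j(n,n')\in[1/(4D),2]$. For positive $Q,Q'$,
$$|Qe^{\mathrm i\phi}-Q'e^{\mathrm i\phi'}|\ge2\sqrt{QQ'}\,\big|\sin\tfrac{\phi-\phi'}2\big|,$$
so (1.10) gives $|x_{n'}(j)-x_n(j)|\ge\varepsilon_1$. For large $L$ there are at least $m/4$ such sites, and hence $\|x_{n'}-x_n\|\ge\varepsilon_1\sqrt{c_*}\,R/4$. The lemma follows with $\varepsilon_0=\varepsilon_1\sqrt{c_*}/4$ and $c_0=\eta c_*/8$. ∎

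## 2. Main Results

**Theorem 2.1.** *Assume* (C1)–(C3). *Suppose that $\{\delta_n\}$ has bounded variation and that $\{\rho_n\}$ and $\{\sigma_n\}$ are monotone, with limits $\rho$ and $\sigma$. Then $\mathcal N(\varepsilon,\infty)<\infty$ for every $\varepsilon>0$ if and only if*
$$|\rho_n-\rho|+|\sigma_n-\sigma|=O(\sqrt{\alpha_n}).\tag{2.1}$$
*If (2.1) fails, there is $\varepsilon_0>0$ such that finite-dimensional linear problems produce arbitrarily many fluctuations of size $\varepsilon_0R$.*

*Proof.* Step 1 proves necessity. In Steps 2–5 we assume (2.1) and consider normalized problems.

*Step 1. Show that $\mathcal N(\varepsilon_0,\infty)=\infty$ for some $\varepsilon_0$ if (2.1) fails.*

Suppose that $|\rho_n-\rho|/\sqrt{\alpha_n}$ is unbounded; the case of $\sigma_n$ is the same. Put $\Delta_j=|\rho_{n_{j+1}}-\rho_{n_j}|$. Since $|\rho_n-\rho|\le\sum_{i\ge j}\Delta_i$ on $E_j$, the sequence $2^{i/2}\Delta_i$ is unbounded.

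Given $i$ with $\Delta_i>0$, choose $j$ maximizing $2^{-|j-i|}\Delta_j$. Then $2^{j/2}\Delta_j\ge2^{i/2}\Delta_i$, and the neighbors of $\Delta_j$ are at most $2\Delta_j$. As $\{\Delta_j\}$ is bounded, we obtain a sequence of indices $j\to\infty$ along which
$$2^{j/2}\Delta_j\to\infty,\qquad\Delta_{j-1}+\Delta_j+\Delta_{j+1}\le5\Delta_j .$$

For these indices put $k=n_j$, $l=n_{j+1}$ and $L=\lfloor2^j/(8\mu+8)\rfloor$. For large $i$, (C2) gives $2^i\le\lambda_{n_i}<2^i+\mu$ and $n_{i+1}-n_i\ge2^i/\mu-1$. Thus, for large $j$,
$$[k-3L,l+L]\subset[n_{j-1},n_{j+2}],$$
and $L\le\lambda_n\le64(\mu+1)L$ on this interval. Lemma 1.3 applies with $D=64(\mu+1)$. It gives at least $c_0\sqrt L\,\Delta_j-1$ fluctuations of size $\varepsilon_0R$, and this number tends to infinity.

*Step 2. Show that it suffices to treat control sequences satisfying* (C1)–(C3) *and*
$$\sum_{i\ge n}d_i\le K\sqrt{\alpha_n}.\tag{2.2}$$

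Let $\delta=\lim\delta_n$. For large $n$, replace $h_n$ and $\theta_n$ by
$$\hat h_n=(1-\delta)(\sigma_n,\rho_n,1),\qquad\hat\theta_n=\theta_n\frac{1-\delta_n}{1-\delta},$$
and leave the earlier terms unchanged. Since $\hat h_n-h_n\to0$ and $\hat\theta_n-\theta_n\to0$, the new controls satisfy (C1) with slightly larger intervals. They also satisfy (C3). Monotonicity and (2.1) give (2.2) for them.

Let $\hat x_n$ be the new iterates, with $\hat x_1=x_1$. Because $\hat\theta_n\hat h_n=\theta_nh_n$, Lemma 1.1 gives
$$\|\hat x_{n+1}-x_{n+1}\|^2\le(1-\alpha_n)\big(\|\hat x_n-x_n\|^2+K|\hat h_n-h_n|^2\|g_nx_n\|^2\big).$$
Fix $\eta>0$ and put $V_n=\|\hat x_n-x_n\|^2+\eta\|x_n-q\|^2\le4+\eta$. As soon as $K|\hat h_n-h_n|^2\le\eta\nu$, (1.5) yields
$$V_{n+1}\le(1-\alpha_n)V_n+\alpha_n\eta .$$
Since $\eta$ is arbitrary, (1.7) shows that $\|\hat x_n-x_n\|\to0$ uniformly over all normalized problems. Beyond an index independent of the problem, every fluctuation of $\{x_n\}$ of size $\varepsilon$ is therefore a fluctuation of $\{\hat x_n\}$ of size $\varepsilon/2$. This proves the reduction.

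From here on we use only (C1)–(C3) and (2.2). Let $h=\lim h_n$, $\theta=\lim\theta_n$, $T=T_{\theta,h}$ and $g=g_h$. Let $z_n\in C_1$ be the fixed point of $(1-\alpha_n)T$.

*Step 3. Show that there are numbers $f_j\ge0$ with $\sum f_j^2\le K$ such that*
$$\sum_{n=n_j}^{n_{j+1}-1}\|z_{n+1}-z_n\|\le Kf_j,\qquad\max_{n\in E_j}\|gz_n\|\le K2^{-j/2}f_j.\tag{2.3}$$

We refine Halpern's monotonicity argument for the implicit path [3] (see also [6]) by keeping the term involving $g$. Put $t_n=\alpha_n/(1-\alpha_n)$, so that $z_n-Tz_n=-t_nz_n$. For $n\le m$, Lemma 1.1 with $h'=h$ gives
$$\nu\|gz_m-gz_n\|^2\le2\langle t_nz_n-t_mz_m,z_m-z_n\rangle ,$$
that is,
$$\nu\|gz_m-gz_n\|^2+(t_n+t_m)\|z_m-z_n\|^2\le(t_n-t_m)\big(\|z_m\|^2-\|z_n\|^2\big).\tag{2.4}$$
In particular, $\|z_n\|$ is nondecreasing and
$$\|z_m-z_n\|^2\le\|z_m\|^2-\|z_n\|^2.\tag{2.5}$$

Put
$$e_j=\big(\|z_{n_{j+1}}\|^2-\|z_{n_j}\|^2\big)^{1/2},\qquad f_j=\sum_{i\ge j}2^{(j-i)/2}e_i .$$
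Then $\sum e_j^2\le4$, and Young's convolution inequality gives $\sum f_j^2\le K$.

The sum of $(t_n-t_{n+1})/t_n$ over an epoch is at most $K$. So (2.4) with $m=n+1$ and the Cauchy–Schwarz inequality prove the first part of (2.3). Next, (2.4) shows that the set $\{gz_n:n\in E_i\}$ has diameter at most $K2^{-i/2}e_i$. By (1.4), $gz_n\to0$. Summing these diameters over $i\ge j$ proves the second part.

*Step 4. Show that $\max_{n\in E_j}\|x_n-z_n\|>\varepsilon/4$ for at most $K_\varepsilon$ indices $j$.*

Put $\eta_j=\sup_{n\ge n_j}|\theta_n-\theta|$. We have $|h_n-h|\le K\sqrt{\alpha_n}$ by (2.2), and $\|z_n-Tz_n\|\le K\alpha_n$. Hence (1.3) and (2.3) give
$$\|T_nz_n-Tz_n\|\le K\alpha_n(f_j+\eta_j),\qquad n\in E_j .$$
Since $x_{n+1}-z_n=(1-\alpha_n)(T_nx_n-Tz_n)$, it follows that
$$\|x_{n+1}-z_{n+1}\|\le(1-\alpha_n)\|x_n-z_n\|+K\alpha_n(f_j+\eta_j)+\|z_{n+1}-z_n\|.$$
Iterate this inequality. By (2.3) and $\sum_{i\le n}\alpha_i\prod_{i<t\le n}(1-\alpha_t)\le1$, the terms created during $E_j$ contribute at most $K(f_j+\eta_j)$. Afterwards they are damped according to (1.7). Therefore
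$$\max_{n\in E_j}\|x_n-z_n\|\le K\Big(2^{-j/\mu}+\sum_{i\le j}2^{(i-j)/\mu}\eta_i\Big)+K\sum_{i\le j}2^{(i-j)/\mu}f_i .$$
As a sequence in $j$, the first term is independent of the problem and tends to zero. The second has $\ell^2$-norm at most $K$. This proves the claim.

*Step 5. Show that $\mathcal N(\varepsilon,\infty)<\infty$.*

Call the epochs counted in Step 4 *exceptional*, and consider any family of fluctuations of size $\varepsilon$. A fluctuation with neither endpoint in an exceptional epoch is a fluctuation of $\{z_n\}$ of size $\varepsilon/2$. By (2.5), there are at most $16/\varepsilon^2$ of these.

In Lemma 1.2, (2.2) gives $\lambda_l(\sum d_n)^2\le K\lambda_l\alpha_k\le K_\varepsilon$. So each exceptional epoch contains at most $K_\varepsilon$ fluctuations, and at most two more have exactly one endpoint in it. The total is bounded independently of the problem. ∎

When (2.1) fails, a single problem can violate any proposed fluctuation bound.

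**Corollary 2.2.** *Under the hypotheses of Theorem 2.1, suppose that (2.1) fails. For every sequence of positive integers $\{m_i\}$ there is a linear problem on $\ell^2$ whose iterates converge strongly, but have at least $m_i$ fluctuations of size $2^{-i}\varepsilon_0$ for every $i\ge1$. In particular, there is such a problem with*
$$\sup_{k_1<k_2<\cdots}\sum_i\|x_{k_{i+1}}-x_{k_i}\|^p=\infty\qquad\text{for every }p\in[1,\infty).$$

*Proof.* By Step 1, for each $i$ some problem $P_L$ has at least $m_i$ fluctuations of size $\varepsilon_0R$. Rescale its anchor and initial point to have norm $2^{-i}$, and take the Hilbert direct sum of these problems. The defining inequalities for $S,A,B$ are preserved, and the iteration acts on each summand separately. Theorem YM gives strong convergence. For the last assertion take $m_i=2^{i^2}$. ∎

Theorem YM requires the increments $d_n$ to tend to zero. We next determine what a power rate in this condition guarantees. The step sizes need not be monotone here.

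**Theorem 2.3.** *Assume* (C1)–(C3) *and $\alpha_n\asymp n^{-a}$, where $0<a\le1$. For $b\ge0$ put*
$$p(a,b)=\begin{cases}1-a/2,&0\le b\le a,\\ 1+a/2-b,&a\le b\le1+a/2,\\ 0,&b\ge1+a/2.\end{cases}$$

1. *If $d_n=O(n^{-b})$, then $\mathcal N(\varepsilon,N)\le K_\varepsilon N^{p(a,b)}$ for every $\varepsilon>0$.*
2. *Let $b<1+a/2$, and let $s_n$ and $\delta_n$ be constant. There is a sequence $\{r_n\}$ satisfying* (C1), *with $d_n=O(n^{-b})$ and $d_n\to0$, such that for every sufficiently small fixed $\varepsilon>0$,*
$$\mathcal N(\varepsilon,N)\asymp N^{p(a,b)}\qquad(N\to\infty).$$
*If $1<b<1+a/2$, every monotone sequence satisfying* (C1) *and $|r_{n+1}-r_n|\asymp n^{-b}$ has this property. The lower bounds are attained by finite-dimensional linear problems.*

*Proof.* *Step 1. Show the upper bound.* If $b\ge1+a/2$, then (2.2) holds, and Steps 3–5 of the proof of Theorem 2.1 apply.

Let $b<1+a/2$. We have $n_j\asymp2^{j/a}$, and the indices in Lemma 1.2 satisfy $l\le K_\varepsilon k$. By the second bound in (1.8), the number of fluctuations within $E_j$ is at most
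$$K_\varepsilon\big(1+l^a\,l^{1/2-b}\,l^{(1-a)/2}\big)\le K_\varepsilon n_j^{1+a/2-b}.$$
Also $\|x_{n+1}-x_n\|\le2\alpha_n+K\|g_nx_n\|$ for normalized problems. By (1.6) and the Cauchy–Schwarz inequality, the orbit has length at most $Kn_j^{1-a/2}$ during $E_j$.

Thus $E_j$ contains at most $K_\varepsilon n_j^{p(a,b)}$ fluctuations. Each $n_j$ lies strictly inside at most one further fluctuation. Since $p(a,b)>0$, summation over $n_j\le N$ proves assertion 1.

*Step 2. Show the lower bound.* We may assume $b\ge a$, because a sequence that works for $b=a$ also works for smaller $b$.

Fix a nondegenerate compact interval $I\subset(0,2\alpha)$ and $r_1\in I$. Put
$$r_{n+1}=r_n\pm\tfrac14|I|\,n^{-b},$$
reversing the sign only when the next term would otherwise leave $I$. Between two reversals the sequence travels at least $|I|/2$. With $b'=\min\{b,1\}$, there are therefore $O(N^{1-b'})$ reversals in $[N/2,N]$. We use only this fact and $|r_{n+1}-r_n|\asymp n^{-b}$, so the argument also covers the monotone sequences in the statement.

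For a small fixed $t>0$ and large $N$, put $L=\lfloor tN^a\rfloor$ and $Q=\lfloor tN^{b'}\rfloor\ge L$. The interval $[N/2,N]$ contains at least $N^{1-b'}/(20t)$ nonoverlapping integer intervals of length $5Q$. If $t$ is small enough, then $\lambda_n\ge L$ on $[N/2,N]$, and $r_n$ is monotone on at least half of these intervals.

Write such an interval as $[k-3Q,k+2Q]$, and put $l=k+Q$. Since $\delta_n$ is constant, the hypotheses of Lemma 1.3 hold with a constant $D$ independent of $N$ and of the interval. On each of these intervals, the same problem $P_L$ has at least $cN^{a/2+b'-b}-1$ fluctuations of size $\varepsilon_0R$, with $c>0$ fixed. The exponent $a/2+b'-b$ is positive. Adding over the intervals gives, for large $N$,
$$\mathcal N(\varepsilon_0,N)\ge c'N^{1+a/2-b}$$
with $c'>0$. The same bound holds for every $\varepsilon\le\varepsilon_0$. ∎

**Remark 2.4.** For $\alpha_n=1/(n+1)$, the critical increment size is $n^{-3/2}$. For example, take $\theta_n=1/2$ and
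$$r_n=\tfrac\alpha2(1+n^{-1/3}).$$
If $s_n$ and $\delta_n$ are constant, then $\mathcal N(\varepsilon,N)\asymp N^{1/6}$ for small $\varepsilon$. If instead
$$s_n=\tfrac\beta2(1+n^{-1/3}),\qquad1-\delta_n=\tfrac{1-\kappa}2(1+n^{-1/3}),$$
then both ratios are constant, and $\mathcal N(\varepsilon,\infty)$ is finite for every $\varepsilon$. Theorem YM gives strong convergence in both cases.

**Remark 2.5.** Lemma 1.3 and the lower bounds derived from it do not use $\theta_n<1$. With $\kappa=0$, $\theta_n=1$ and $\delta_n=0$, they apply to the iteration
$$x_{n+1}=\alpha_nu+(1-\alpha_n)SP_C(x_n-r_nAx_n)$$
of Iiduka and Takahashi [4]. Their stronger hypothesis $\sum|r_{n+1}-r_n|<\infty$ therefore does not give a uniform fluctuation bound either. The dimension of our examples grows with $L$, and we make no claim about the threshold in a fixed dimension.
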